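\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\eps}{\varepsilon}
\newcommand{\Mp}{M^{\ast}_{\operatorname{priv}}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\EE}{\mathbb{E}}

\begin{document}

\title{\textbf{The exact second-order rate of private communication over strictly degraded classical--quantum wiretap channels}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

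\begin{abstract}
A classical--quantum (cq) wiretap channel turns a classical input into a quantum state shared by a receiver and an eavesdropper. The privacy error of a code measures, by a single trace distance, its failure to be both reliable and secret. Earlier lower bounds on the size of such codes add a decoding error to a secrecy error. We prove a one-shot lower bound in which leakage is counted only when the receiver's test succeeds. For every memoryless cq wiretap channel with a finite input alphabet and finite-dimensional outputs, it gives a second-order coding rate determined by a quadrant probability of a bivariate Gaussian law. We then prove a matching converse, up to $o(\sqrt n)$ in $n$ channel uses and for every privacy error in $(0,1)$, when the channel is strictly degraded, meaning that some degrading map strictly contracts variances. This class is dense among degraded channels and allows noncommuting outputs. It includes every finite coherent-state constellation on a pure-loss bosonic channel of transmissivity strictly between $1/2$ and $1$. In particular, we obtain the optimal second-order private rate of binary phase-shift keying on that channel.
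\end{abstract}

\section{Introduction}

Wyner showed that channel noise can take the place of a secret key \cite{Wyn75}. If the eavesdropper Eve sees a noisier version of what the receiver Bob sees, then the sender Alice can communicate reliably and secretly at a rate equal to the difference of two mutual informations. Csisz\'ar and K\"orner treated general classical wiretap channels \cite{CK78}. The approach to capacity at a fixed error has been harder to determine. The second-order bounds of Yang, Schaefer, and Poor agree for semi-deterministic channels, but leave a gap for degraded channels in general \cite{YSP19}.

The quantum model considered here is the \textit{cq wiretap channel}
\begin{equation}
x\rightarrow\rho_{BE}^{x}, \label{eq:channel}
\end{equation}
where $x$ belongs to a finite alphabet $\cX$ and the finite-dimensional systems $B$ and $E$ go to Bob and Eve. For every input distribution $p$, the rate
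\begin{equation}
\Delta(p)\equiv I(X;B)_p-I(X;E)_p
\end{equation}
is achievable \cite{Dev05,CWY04}. If the channel is degraded, its private capacity is $C\equiv\max_p\Delta(p)$; see \cite{Win16}. Without such an assumption, the private information need not be additive \cite{TBR20}.

Let $\Mp(n,\eps)$ be the largest number of messages that $n$ channel uses can carry with privacy error at most $\eps$. We use the trace-distance criterion of Wilde \cite{Wil17}, recalled in Section~\ref{sec:def}. His paper proved a one-shot lower bound by position-based coding and convex splitting; other one-shot bounds appear in \cite{RR11,RSW17}. From it he derived
\begin{equation}
\ln \Mp(n,\eps)\geq n\Delta(p)+\sqrt{nV(X;B)}\,\Phi^{-1}(\eps_1)+\sqrt{nV(X;E)}\,\Phi^{-1}(\eps_2)+O(\ln n) \label{eq:old}
\end{equation}
for $\eps_1+\sqrt{\eps_2}=\eps$. Here $V(X;B)$ and $V(X;E)$ are information variances and $\Phi$ is the standard normal distribution function. Following sharp results on soft covering \cite{SGC22}, Cheng and Gao proved \eqref{eq:old} for $\eps_1+\eps_2=\eps$ \cite[Theorem~14]{CG23}. Wilde recently obtained the same Gaussian terms with an explicit logarithmic remainder \cite[Theorem~6.1]{Wil26a}. These are the best second-order lower bounds for the model that we know of.

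On the converse side, Winter proved a ``pretty strong'' converse for degraded cq wiretap channels \cite{Win16}, and exponential strong converses for private communication are now available \cite{BT26,CHT26}. They do not determine the term of order $\sqrt n$. That term is known for certain symmetric quantum channels under a fidelity criterion \cite{WTB17}, most recently for the unassisted quantum erasure channel \cite{Wil26b}.

The main result of this paper is the exact term of order $\sqrt n$ for strictly degraded cq wiretap channels (Definition~\ref{def:strict}). For every such channel and every $\eps\in(0,1)$, we prove that
\begin{equation}
\ln \Mp(n,\eps)=nC+\sqrt n\sup_{p:\,\Delta(p)=C}r(p,\eps)+o(\sqrt n), \label{eq:main}
\end{equation}
where
\begin{equation}
r(p,\eps)\equiv\sup\big\{a-b:\ \Pr\{G_B\geq a,\ G_E\leq b\}\geq1-\eps\big\}. \label{eq:r}
\end{equation}
The pair $(G_B,G_E)$ is centered and jointly Gaussian. Its covariance matrix $\Sigma_p$ is that of Bob's and Eve's information densities given the input. Strictness is a mild requirement, since arbitrarily weak depolarizing noise on Eve's output makes any degraded channel strictly degraded.

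The lower bound $n\Delta(p)+\sqrt n\,r(p,\eps)+o(\sqrt n)$ needs no degradedness. It follows from a one-shot bound that contains the one in \cite{Wil17}. If $p$ maximizes $\Delta$, then $r(p,\eps)$ is at least the coefficient of $\sqrt n$ in \eqref{eq:old} for every split $\eps_1+\eps_2=\eps$, and it exceeds the best such coefficient whenever $\Sigma_p$ is nonsingular. Our remainder $o(\sqrt n)$ is coarser than the one in \eqref{eq:old}, and we make no claim about third-order terms.

To interpret \eqref{eq:r}, consider a random code with $M$ messages and $K$ codewords per message. Bob fails when his information density is below $\ln MK$, and Eve learns something when hers is above $\ln K$. The bound \eqref{eq:old} adds the probabilities of these events, whereas we pay only for their union. To do so, we apply a covering lemma to the subnormalized state that Eve holds when Bob's test accepts.

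The converse has to show that every code behaves as though it had two such thresholds, although a general code has no parameter $K$. From Bob's measurement we construct a list decoder for Eve. A Cauchy--Schwarz estimate, which plays the role of the classical argument of Hayashi, Tyagi, and Watanabe \cite{HTW14}, then shows that two vectors are nearly orthogonal when compared through the degrading map. One describes Bob succeeding with a low information density, and the other describes Eve missing the message with a high one. For a strictly degraded channel, a low-degree polynomial turns this near-orthogonality into the statement that one of the two vectors is nearly zero, and this produces the thresholds. The use of low-degree polynomials in such converses is due to \cite{KBK26,BT26}, and \cite{Wil26b} combined one with a strictly contracting average over erasure patterns. We adapt that idea to the contraction associated with a degrading map.

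Section~\ref{sec:prelim} collects definitions and tools. Section~\ref{sec:density} studies the information densities of a single codeword. Section~\ref{sec:private} proves the one-shot bound, the second-order lower bound, and the converse, and then treats examples. Section~\ref{sec:concl} concludes with open questions.

\section{Preliminaries}\label{sec:prelim}

\textbf{Notation.} Logarithms are natural, and the logarithm of a positive semi-definite operator is set to zero on its kernel. We write $\|\cdot\|$ for the operator norm and for the norm of a vector. Operators form a Hilbert space with inner product $\langle X,Y\rangle=\Tr\{X^\dagger Y\}$ and norm $\|\cdot\|_2$. For Hermitian $X$ and $Y$, the symbol $\{X>Y\}$ denotes the projector onto the positive eigenspaces of $X-Y$, and $\{X\leq Y\}$ denotes its complement. The trace of the positive part,
\begin{equation}
\Tr(X)_+=\max_{0\leq R\leq I}\Tr\{RX\}, \label{eq:pospart}
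\end{equation}
is monotone and subadditive in $X$.

For a distribution $p$ on $\cX$, put $\rho_B^p\equiv\sum_xp(x)\rho_B^x$, and define $\rho_E^p$ likewise. Let $u$ be the uniform distribution. Discarding unused parts of the output spaces does not affect the coding problem, so we assume that
\begin{equation}
\rho_B^u\geq\kappa I,\qquad\rho_E^u\geq\kappa I\qquad\text{for some }\kappa\in(0,1].
\end{equation}
At blocklength $n$ we put $\nu\equiv(n+1)^{\max\{|\cX|,\dim B,\dim E\}}$. This bounds the number of types (empirical distributions) of words in $\cX^n$. It also bounds the number of distinct eigenvalues of the $n$th tensor power of a state of $B$ or of $E$.

\bigskip
\noindent\textbf{Operator inequalities.} We use three standard inequalities. The Hayashi--Nagaoka inequality \cite{HN03} says that, for $0\leq S\leq I$, $T\geq0$, and $c>0$,
\begin{equation}
(S+T)^{-1/2}S(S+T)^{-1/2}\geq S-c(I-S)-(2+c+c^{-1})T. \label{eq:HN}
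\end{equation}
The Kadison--Schwarz inequality \cite{Cho74} says that the adjoint $\cD^\ast$ of a quantum channel $\cD$ satisfies $\cD^\ast(X)^\dagger\cD^\ast(X)\leq\cD^\ast(X^\dagger X)$ for all $X$. Finally, let $\mathcal P_\sigma(X)=\sum_jQ_jXQ_j$, where the $Q_j$ are the spectral projectors of $\sigma$. If there are at most $\nu$ of them, then the pinching inequality \cite{Hay02} gives $X\leq\nu\mathcal P_\sigma(X)$ for $X\geq0$.

\bigskip
\noindent\textbf{Information covariance.} Let $D(\rho\|\sigma)=\Tr\{\rho(\ln\rho-\ln\sigma)\}$. For $p(x)>0$, put $\ell_B^x\equiv\ln\rho_B^x-\ln\rho_B^p$, and define $\ell_E^x$ likewise. The Holevo information and the variance in \eqref{eq:old} are
\begin{equation}
I(X;B)_p=\sum_xp(x)D(\rho_B^x\|\rho_B^p),\qquad V(X;B)=\sum_xp(x)\Tr\{\rho_B^x(\ell_B^x)^2\}-I(X;B)_p^2.
\end{equation}
The observables $\ell_B^x$ and $\ell_E^x$ act on different systems, so they have a joint distribution in the state $\rho_{BE}^x$. Let $\Sigma_p$ be their covariance matrix averaged over $x$. Its entries are
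\begin{align}
V_B&\equiv\sum_xp(x)\big[\Tr\{\rho_B^x(\ell_B^x)^2\}-D(\rho_B^x\|\rho_B^p)^2\big],\\
V_{BE}&\equiv\sum_xp(x)\big[\Tr\{\rho_{BE}^x(\ell_B^x\otimes\ell_E^x)\}-D(\rho_B^x\|\rho_B^p)D(\rho_E^x\|\rho_E^p)\big],
\end{align}
and $V_E$, defined like $V_B$. They are bounded uniformly in $p$, because $t\ln^2t\leq1$ on $(0,1]$. Hence $r(p,\eps)$ is bounded in $p$ for fixed $\eps$.

We allow $\Sigma_p$ to be singular. The only possible atom of $G_B$ or $G_E$ is at zero, which is why we work with nonzero thresholds below. For $a'<a$ and $b'>b$, we have
\begin{equation}
\Pr\{G_B\geq a,\,G_E\leq b\}\geq1-\eps\quad\Longrightarrow\quad\Pr\{G_B>a',\,G_E<b'\}>1-\eps. \label{eq:enlarge}
\end{equation}
Indeed, the support of the Gaussian law is connected and meets the closed quadrant. Either it lies inside that quadrant, which then has probability one, or it meets the open set obtained by removing the closed quadrant from the larger open one.

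\bigskip
\noindent\textbf{Strictly degraded channels.} The channel \eqref{eq:channel} is \textit{degraded} if some quantum channel $\cD$ from $B$ to $E$ satisfies $\cD(\rho_B^x)=\rho_E^x$ for all $x$. This condition concerns only the marginals of $\rho_{BE}^x$. By Kadison--Schwarz, it implies $\|\cD^\ast(Y)\sqrt{\rho_B^x}\|_2\leq\|Y\sqrt{\rho_E^x}\|_2$ for every operator $Y$. We ask for a strict contraction on operators of mean zero.

\begin{definition}\label{def:strict}
A cq wiretap channel is \textit{strictly degraded} if there are a degrading map $\cD$ and a number $\mu\in(0,1)$ such that, for every $x$ and every operator $Y$ on $E$ with $\Tr\{\rho_E^xY\}=0$,
\begin{equation}
\big\|\cD^\ast(Y)\sqrt{\rho_B^x}\big\|_2\leq\mu\,\big\|Y\sqrt{\rho_E^x}\big\|_2. \label{eq:strict}
\end{equation}
\end{definition}

The best constant in \eqref{eq:strict} is a form of maximal correlation between the input and output of $\cD$; see \cite{GT25} for such coefficients.

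\begin{lemma}\label{lem:noise}
Suppose that a degrading map has the form $\cD=(1-s)\cD_0+s\,\omega\Tr\{\cdot\}$, where $\cD_0$ is a channel, $\omega$ is a state, and $s\in(0,1)$. Then \eqref{eq:strict} holds with $\mu=\sqrt{1-s}$. In particular, strictly degraded channels are dense among degraded ones.
\end{lemma}

\begin{proof}
If $\Tr\{\rho_E^xY\}=0$, then $\cD^\ast(Y)$ has mean zero in $\rho_B^x$, and it differs from $(1-s)\cD_0^\ast(Y)$ by a multiple of the identity. Centering does not increase a second moment. Therefore
\[
\big\|\cD^\ast(Y)\sqrt{\rho_B^x}\big\|_2^2\leq(1-s)^2\Tr\{\cD_0(\rho_B^x)Y^\dagger Y\}\leq(1-s)\Tr\{\rho_E^xY^\dagger Y\},
\]
by Kadison--Schwarz and $(1-s)\cD_0(\rho_B^x)\leq\rho_E^x$. For density, apply weak depolarizing noise to $E$.
\end{proof}

\noindent\textbf{Covering and polynomial approximation.} The next two lemmas are proved in Appendix~\ref{app}. The first is the covering argument of \cite[Section~3]{Wil26a}, applied to subnormalized states; compare the classical bound in \cite[Lemma~4]{YSP19}. The second is a standard use of Chebyshev polynomials.

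\begin{lemma}[Covering]\label{lem:cover}
Let $\tau^x\geq0$ satisfy $\Tr\tau^x\leq1$, put $\bar\tau=\sum_xp(x)\tau^x$, and draw $x_1,\ldots,x_K$ independently from $p$. For every state $\sigma$ and every $\gamma>0$,
\begin{equation}
\EE\Tr\Big(\frac1K\sum_{k=1}^K\tau^{x_k}-\bar\tau\Big)_+\leq\sum_xp(x)\Tr(\tau^x-\gamma\sigma)_++\frac12\sqrt{\frac\gamma K}.
\end{equation}
\end{lemma}

\begin{lemma}\label{lem:poly}
Let $\mu\in(0,1)$, and let $d\geq\ln(1/\mu)$ be an integer. There is a real polynomial $q$ of degree $d$ with $q(0)=1$ such that, for all $k\geq1$,
\begin{equation}
|q(k)|\leq k^d,\qquad|q(k)|\,\mu^k\leq2^{1-\sqrt{d\ln(1/\mu)}}.
\end{equation}
\end{lemma}

\section{Information densities of a single codeword}\label{sec:density}

The second-order expansion of quantum hypothesis testing \cite{TH13,Li14} gives the probability that a good test accepts. To treat Bob and Eve jointly, we need to know which part of a purification the test accepts. This section supplies that information.

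\subsection{Splitting the square root of a state}

Let $\rho=\sum_i\lambda_iP_i$ and $\sigma=\sum_js_jQ_j$ be spectral decompositions of two states, with $\sigma$ invertible and only the nonzero $\lambda_i$ listed. For $\gamma>0$, define
\begin{equation}
A\equiv\sum_{i,j}\frac{\gamma\sqrt{\lambda_is_j}}{\lambda_i+\gamma s_j}\,Q_jP_i,\qquad J\equiv\sum_{i,j}\frac{\lambda_i}{\lambda_i+\gamma s_j}\,Q_jP_i. \label{eq:AJ}
\end{equation}
The operator $J$ is a smooth version of the eigenvalue comparison in \cite{Li14}. It solves a Sylvester equation of the kind used in \cite{CL26}.

\begin{lemma}\label{lem:split}
We have $\sqrt\rho=\sqrt\sigma A+J\sqrt\rho$, and both summands have $\|\cdot\|_2$-norm at most one. Moreover,
\begin{equation}
\|A\|^2\leq\frac\gamma4,\qquad\Tr\{J^\dagger\sigma J\}\leq\frac1{4\gamma}.
\end{equation}
\end{lemma}

\begin{proof}
The operators $Q_jP_i$ are mutually orthogonal. Their coefficients in $\sqrt\sigma A$ and $J\sqrt\rho$ are nonnegative and add up to $\sqrt{\lambda_i}$, which proves the first sentence. Next,
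\[
A=\gamma\int_0^\infty\sqrt\sigma\,e^{-t\gamma\sigma}\sqrt\rho\,e^{-t\rho}\,dt.
\]
For unit vectors $y$ and $z$, the Cauchy--Schwarz inequality gives
\[
|\langle y|A|z\rangle|^2\leq\gamma^2\int_0^\infty\langle y|\sigma e^{-2t\gamma\sigma}|y\rangle\,dt\int_0^\infty\langle z|\rho e^{-2t\rho}|z\rangle\,dt\leq\frac\gamma4.
\]
Finally, since $(\lambda_i+\gamma s_j)^2\geq4\gamma\lambda_is_j$,
\[
\Tr\{J^\dagger\sigma J\}=\sum_{i,j}\frac{s_j\lambda_i^2}{(\lambda_i+\gamma s_j)^2}\Tr\{Q_jP_i\}\leq\frac1{4\gamma}\sum_{i,j}\lambda_i\Tr\{Q_jP_i\}=\frac1{4\gamma}.\qedhere
\]
\end{proof}

\subsection{A central limit theorem for the splitting}\label{sec:clt}

For $n\geq2$ and a type $\pi$ of length $n$, define the reference state
\begin{equation}
\sigma_B\equiv\tilde\rho_B^{\otimes n},\qquad\tilde\rho_B\equiv\Big(1-\frac1n\Big)\rho_B^\pi+\frac1n\rho_B^u\geq\frac\kappa nI. \label{eq:ref}
\end{equation}
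For a word $x^n$ of type $\pi$, write $\rho_{BE}\equiv\bigotimes_i\rho_{BE}^{x_i}$, and let $\Psi$ be a purification of this state. Thus $\|Y\Psi\|=\|Y\sqrt{\rho_B}\|_2$ for every operator $Y$ on $B^n$. Put
\begin{equation}
D_B\equiv D(\rho_B\|\sigma_B),\qquad L_B\equiv\frac1{\sqrt n}\Big[\sum_{i=1}^n(\ln\rho_B^{x_i}-\ln\tilde\rho_B)_i-D_B\Big],
\end{equation}
where the $i$th summand acts on the $i$th system. Since $0\leq D(\rho_B^\pi\|\tilde\rho_B)\leq-\ln(1-1/n)$,
\begin{equation}
D_B=nI(X;B)_\pi+nD(\rho_B^\pi\|\tilde\rho_B)=nI(X;B)_\pi+O(1). \label{eq:mean}
\end{equation}
Given a threshold $a$, let $A_B$ and $J_B$ be the operators \eqref{eq:AJ} for $\rho_B$, $\sigma_B$, and
\begin{equation}
\gamma_B\equiv e^{D_B+a\sqrt n}.
\end{equation}
We make the same definitions for $E$, with a threshold $b$ and $\gamma_E\equiv e^{D_E+b\sqrt n}$. The dependence on $n$ and $x^n$ is suppressed.

\begin{lemma}\label{lem:clt}
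Let $n$ run through an infinite set of integers, and let $x^n$ be words whose types $\pi_n$ converge to $p$. Then the following hold, as do the analogues of (ii) and (iii) for $E$.
\begin{enumerate}
\item[(i)] The joint distribution of $(L_B,L_E)$ in $\rho_{BE}$ converges weakly to the centered Gaussian law with covariance $\Sigma_p$.
\item[(ii)] For $a\neq0$ and $\delta>0$, there is a real polynomial $f$, independent of $n$, such that
\[
\limsup_n\big\|f(L_B)\sqrt{\rho_B}-\{L_B\leq a\}\sqrt{\rho_B}\big\|_2\leq\delta.
\]
\item[(iii)] For $a\neq0$,
\[
\big\|J_B\sqrt{\rho_B}-\{L_B>a\}\sqrt{\rho_B}\big\|_2=\big\|\sqrt{\sigma_B}A_B-\{L_B\leq a\}\sqrt{\rho_B}\big\|_2\longrightarrow0.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The pair is distributed as a sum of $n$ independent centered random vectors, each bounded by $O(n^{-1/2}\ln n)$. By the Lindeberg theorem, it suffices to show that its covariance matrix tends to $\Sigma_p$. We claim that, for every $x$,
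\begin{equation}
(\ln\tilde\rho_B)\sqrt{\pi_n(x)\rho_B^x}\longrightarrow(\ln\rho_B^p)\sqrt{p(x)\rho_B^x}. \label{eq:logconv}
\end{equation}
Write $\ln t=\ln\max\{t,\delta\}+g_\delta(t)$, so that $tg_\delta(t)^2\leq\delta$ for $t>0$. The contribution of the first function converges by continuity. The contribution of $g_\delta$ has squared $\|\cdot\|_2$-norm at most $2\delta\dim B$ on either side, because $\pi_n(x)\rho_B^x\leq2\tilde\rho_B$ and $p(x)\rho_B^x\leq\rho_B^p$. Letting $\delta\to0$ proves \eqref{eq:logconv}.

Let $\Psi^x$ purify $\rho_{BE}^x$. By \eqref{eq:logconv}, the vector $\sqrt{\pi_n(x)}(\ln\rho_B^x-\ln\tilde\rho_B)\Psi^x$ tends to $\sqrt{p(x)}\,\ell_B^x\Psi^x$, read as zero if $p(x)=0$. The same is true for $E$. The covariance matrix is the sum over $x$ of the Gram matrices of the components of these two vectors orthogonal to $\Psi^x$. It therefore tends to $\Sigma_p$.

(ii) The inequality $e^z\leq1+z+z^2$ for $|z|\leq1$, applied to each summand, shows that the expectations of $e^{\pm L_B}$ stay bounded. Together with (i) and the fact that $a$ is not an atom, this shows that the squared norm in (ii) tends to $\EE\,|f(G_B)-\mathbf 1_{G_B\leq a}|^2$. Polynomials are dense in $L^2$ of a Gaussian law, so this limit can be made at most $\delta^2$.

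(iii) The two norms are equal by Lemma~\ref{lem:split}. On the Hilbert space of operators, consider the self-adjoint map
\[
\cL(Y)\equiv\frac1{\sqrt n}\Big[Y\sum_i(\ln\rho_B^{x_i})_i-(\ln\sigma_B)Y-D_BY\Big].
\]
It multiplies $Q_jP_i$ by $(\ln\lambda_i-\ln s_j-D_B)/\sqrt n$. Hence
\[
J_B\sqrt{\rho_B}=h_n(\cL)\sqrt{\rho_B},\qquad h_n(z)\equiv\big(1+e^{-\sqrt n(z-a)}\big)^{-1}.
\]
Regard $L_B$ as acting by left multiplication. Write $L_B=\sum_iL_i$ and $\cL=\sum_i\cL_i$ as sums of centered single-site terms, each of norm $O(n^{-1/2}\ln n)$. With $w_i=\sqrt{\rho_B^{x_i}}$ we have $\cL_iw_i=L_iw_i$, because a state commutes with its logarithm. This has two consequences.

First, the single-site means and variances agree. The spectral distribution of $\cL$ in the vector $\sqrt{\rho_B}$ therefore also converges to the law of $G_B$. Second, for fixed real $t$, the terms of first and second order cancel in the Taylor expansion
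\[
\big\langle e^{itL_i}w_i,\,e^{it\cL_i}w_i\big\rangle=1+O(n^{-3/2}\ln^3n).
\]
Taking the product over the sites gives $\|(e^{itL_B}-e^{it\cL})\sqrt{\rho_B}\|_2\to0$. Thus $\|(\phi(L_B)-\phi(\cL))\sqrt{\rho_B}\|_2\to0$ for every finite linear combination $\phi$ of functions $z\mapsto e^{itz}$.

Choose such a $\phi$ within $\delta$ of $\mathbf 1_{z>a}$ in $L^2$ of the law of $G_B$. The functions $h_n$ take values in $[0,1]$ and tend to $\mathbf 1_{z>a}$ uniformly outside every neighborhood of $a$. By weak convergence, both $\|(h_n-\phi)(\cL)\sqrt{\rho_B}\|_2$ and $\|(\phi(L_B)-\{L_B>a\})\sqrt{\rho_B}\|_2$ have upper limit at most $\delta$. The triangle inequality and $\delta\to0$ finish the proof.
\end{proof}

\section{Private classical communication}\label{sec:private}

\subsection{Codes and the privacy error}\label{sec:def}

We follow \cite[Section~4.1]{Wil17}. A code with $M$ messages is specified by input distributions $p(x|m)$ and a measurement $\{\Lambda^m\}_{m=1}^M$ on $B$. Let $\rho_{BE}^m=\sum_xp(x|m)\rho_{BE}^x$, and let $\mathcal M$ be the channel that performs the measurement and records its outcome. The code has privacy error at most $\eps$ if, for some state $\omega_E$,
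\begin{equation}
\frac1M\sum_{m=1}^M\frac12\big\|\mathcal M(\rho_{BE}^m)-|m\rangle\langle m|\otimes\omega_E\big\|_1\leq\eps. \label{eq:error}
\end{equation}
The largest such $M$ for the channel $x^n\to\bigotimes_i\rho_{BE}^{x_i}$ is $\Mp(n,\eps)$.

Half the trace norm of a difference of states is the trace of its positive part. In the ideal state minus the actual one, every block with an outcome other than $m$ is negative semi-definite. The left-hand side of \eqref{eq:error} therefore equals
\begin{equation}
\frac1M\sum_{m=1}^M\Tr\big(\omega_E-\Tr_B\{\Lambda^m\rho_{BE}^m\}\big)_+. \label{eq:error2}
\end{equation}
This expression is nonincreasing in each $\Lambda^m$, so it suffices to construct decoders with $\sum_m\Lambda^m\leq I$.

\subsection{A one-shot lower bound}

The result of this subsection is the following bound. Its distinguishing feature is that the secrecy term contains $\tau_E^x$, the part of Eve's state on which Bob's test accepts, in place of $\rho_E^x$.

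\begin{theorem}\label{thm:oneshot}
Fix a cq wiretap channel, an input distribution $p$, and operators $0\leq T^x\leq I$ on $B$. Put
\[
\tau_E^x\equiv\Tr_B\{T^x\rho_{BE}^x\},\qquad\alpha\equiv1-\sum_xp(x)\Tr\tau_E^x,\qquad\beta\equiv\sum_xp(x)\Tr\{T^x\rho_B^p\}.
\]
For all positive integers $M,K$, all $c,\gamma>0$, and every state $\sigma_E$, there is a code with $M$ messages and privacy error at most
\begin{equation}
(1+c)\alpha+\sum_xp(x)\Tr(\tau_E^x-\gamma\sigma_E)_++(2+c+c^{-1})MK\beta+\frac12\sqrt{\frac\gamma K}. \label{eq:oneshot}
\end{equation}
\end{theorem}

\begin{proof}
We use the code of \cite{Wil17}. Draw $MK$ symbols $x_{mk}$ independently from $p$. To send $m$, Alice transmits $x_{mk}$ for a uniformly random $k$. Bob uses $\Lambda^m=\sum_k\Lambda^{mk}$, where $\Lambda^{mk}=\Theta^{-1/2}T^{x_{mk}}\Theta^{-1/2}$ and $\Theta=\sum_{m,k}T^{x_{mk}}$. By \eqref{eq:HN},
\[
\Lambda^m\geq\Lambda^{mk}\geq T^{x_{mk}}-Y^{mk},\qquad Y^{mk}\equiv c(I-T^{x_{mk}})+(2+c+c^{-1})\sum_{(m',k')\neq(m,k)}T^{x_{m'k'}}.
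\]
The map $Y\mapsto\Tr_B\{Y\rho_{BE}^x\}$ preserves positivity. We thus obtain an operator inequality on $E$:
\[
\Tr_B\{\Lambda^m\rho_{BE}^m\}\geq\hat\tau^m-\frac1K\sum_k\Tr_B\{Y^{mk}\rho_{BE}^{x_{mk}}\},\qquad\hat\tau^m\equiv\frac1K\sum_k\tau_E^{x_{mk}}.
\]
The subtracted operator is positive semi-definite, with expected trace at most $c\alpha+(2+c+c^{-1})MK\beta$. Take $\omega_E=\rho_E^p$ in \eqref{eq:error2}. The expected error is then at most this quantity plus $\EE\Tr(\rho_E^p-\hat\tau^1)_+$. Since $\bar\tau\equiv\sum_xp(x)\tau_E^x\leq\rho_E^p$,
\[
\Tr(\rho_E^p-\hat\tau^1)_+=1-\Tr\hat\tau^1+\Tr(\hat\tau^1-\rho_E^p)_+\leq1-\Tr\hat\tau^1+\Tr(\hat\tau^1-\bar\tau)_+.
\]
The expectation of $1-\Tr\hat\tau^1$ is $\alpha$, and Lemma~\ref{lem:cover} bounds that of the last term. The expected error is therefore at most \eqref{eq:oneshot}, and some codebook does at least as well.
\end{proof}

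\begin{remark}
The main theorem of \cite{Wil17} states that privacy error $\eps_1+\sqrt{\eps_2}$ is attained with
\[
\ln MK=I_H^{\eps_1-\eta_1}(X;B)-\ln(4\eps_1/\eta_1^2),\qquad\ln K=\widetilde I_{\max}^{\sqrt{\eps_2}-\eta_2}(E;X)+2\ln(1/\eta_2),
\]
in the notation of that paper. Theorem~\ref{thm:oneshot} contains this statement. The definition of $I_H$ provides tests with $\alpha\leq\eps_1-\eta_1$ and $MK\beta=\eta_1^2/(4\eps_1)$. For $c=\eta_1/(2\eps_1-\eta_1)$, the first and third terms of \eqref{eq:oneshot} add up to at most $\eps_1$. The definition of $\widetilde I_{\max}$ provides a state $\rho'_{XE}\leq\gamma\rho_X\otimes\rho'_E$ within purified distance $\sqrt{\eps_2}-\eta_2$ of $\rho_{XE}$, where $\gamma=K\eta_2^2$. Take $\sigma_E=\rho'_E$ and use $\tau_E^x\leq\rho_E^x$. The second term is then at most $\Tr(\rho_{XE}-\rho'_{XE})_+\leq\sqrt{\eps_2}-\eta_2$, and the last term is $\eta_2/2$.
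\end{remark}

\subsection{Lower bound on the second-order coding rate}

We now apply Theorem~\ref{thm:oneshot} to codewords of a fixed type.

\begin{theorem}\label{thm:direct}
For every cq wiretap channel with a finite input alphabet and finite-dimensional outputs, every input distribution $p$, and every $\eps\in(0,1)$,
\begin{equation}
\ln\Mp(n,\eps)\geq n\Delta(p)+\sqrt n\,r(p,\eps)+o(\sqrt n).
\end{equation}
\end{theorem}

\begin{proof}
By \eqref{eq:enlarge}, there are nonzero $a,b$, with $a-b$ as close to $r(p,\eps)$ as we wish, such that
\[
s\equiv\Pr\{G_B>a,\ G_E\leq b\}>1-\eps.
\]
Choose types $\pi_n=p+O(1/n)$ and words $x^n$ of these types, and use the notation of Section~\ref{sec:clt}. We apply Theorem~\ref{thm:oneshot} to the $n$-fold channel, with the uniform distribution on the type class, the reference state $\sigma_E$, and
\[
T\equiv\{J_BJ_B^\dagger>1/n\},\qquad c=1/n,\qquad\gamma=n\gamma_E,\qquad K=\lceil n^2\gamma_E\rceil.
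\]
The tests for different words in the type class differ by permutations of the systems, so it suffices to evaluate all quantities for $x^n$.

We first bound $\beta$. The uniform distribution on the type class is at most $\nu\pi_n^{\otimes n}$, and $(1-1/n)^{-n}\leq4$. Bob's average state is therefore at most $4\nu\sigma_B$. Since $T\leq nJ_BJ_B^\dagger$, Lemma~\ref{lem:split} gives $\beta\leq n\nu/\gamma_B$.

Next let $\tau_E=\Tr_B\{T\rho_{BE}\}$ and $S=\{\tau_E>\gamma\sigma_E\}$. Then $\Tr\{S\sigma_E\}\leq1/\gamma$, and
\begin{equation}
\alpha+\Tr(\tau_E-\gamma\sigma_E)_+\leq1-\Tr\{(I-S)\tau_E\}=1-\|(T\otimes(I-S))\Psi\|^2. \label{eq:joint}
\end{equation}
The definition of $T$ and Lemma~\ref{lem:split} give
\[
\|(I-T)J_B\sqrt{\rho_B}\|_2^2\leq\frac1n,\qquad\|S\sqrt{\sigma_E}A_E\|_2^2\leq\frac{\gamma_E}{4\gamma}=\frac1{4n}.
\]
By Lemma~\ref{lem:clt}(iii), both $(I-T)\{L_B>a\}\Psi$ and $S\{L_E\leq b\}\Psi$ tend to zero in norm. Put $\Psi'=(\{L_B>a\}\otimes\{L_E\leq b\})\Psi$. Operators on $B^n$ commute with those on $E^n$, so $(T\otimes(I-S))\Psi'=\Psi'+o(1)$. It follows that
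\[
\|\Psi'\|^2=\langle\Psi',\Psi\rangle\leq\|\Psi'\|\,\|(T\otimes(I-S))\Psi\|+o(1).
\]
Lemma~\ref{lem:clt}(i) gives $\|\Psi'\|^2\to s$. Hence \eqref{eq:joint} is at most $1-s+o(1)$.

Finally, $\gamma_E\geq4\|\sqrt{\sigma_E}A_E\|_2^2\to4\Pr\{G_E\leq b\}>0$, so $K\leq2n^2\gamma_E$ for large $n$. Let $M$ be the integer part of $M_0\equiv\gamma_B/(2n^5\nu\gamma_E)$. If $M\geq1$, then $MK\beta\leq n^{-2}$ and $\gamma/K\leq1/n$. The bound \eqref{eq:oneshot} is then at most $1-s+o(1)$, which is below $\eps$ for large $n$. If $M=0$, we use a code with one message, which has no error. In both cases $\Mp(n,\eps)\geq M_0/2$, so
\[
\ln\Mp(n,\eps)\geq D_B-D_E+(a-b)\sqrt n-O(\ln n).
\]
By \eqref{eq:mean} and Fannes' continuity bound for the entropy, $D_B-D_E=n\Delta(p)+O(\ln n)$. Letting $a-b$ approach $r(p,\eps)$ proves the theorem.
\end{proof}

To compare this with \eqref{eq:old}, it suffices to consider maximizers of $\Delta$, since any other distribution loses at first order.

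\begin{proposition}\label{prop:compare}
If $p$ maximizes $\Delta$, then
\begin{equation}
r(p,\eps)\geq\sup_{\substack{\eps_1,\eps_2>0\\ \eps_1+\eps_2=\eps}}\Big[\sqrt{V(X;B)}\,\Phi^{-1}(\eps_1)+\sqrt{V(X;E)}\,\Phi^{-1}(\eps_2)\Big].
\end{equation}
The inequality is strict if $\Sigma_p$ is nonsingular.
\end{proposition}

\begin{proof}
Stationarity of $\Delta$ says that $D(\rho_B^x\|\rho_B^p)-D(\rho_E^x\|\rho_E^p)$ is constant on the support of $p$. The two relative entropies therefore have the same variance $w$ under $p$, and $V(X;B)=V_B+w$, $V(X;E)=V_E+w$. Let $G_0$ be an independent centered Gaussian variable of variance $w$. Put $a=\sqrt{V(X;B)}\,\Phi^{-1}(\eps_1)$ and $b=-\sqrt{V(X;E)}\,\Phi^{-1}(\eps_2)$. The union bound gives
\[
\Pr\{G_B+G_0\geq a,\ G_E+G_0\leq b\}\geq1-\eps.
\]
The same holds with $G_0$ replaced by some constant, and hence $r(p,\eps)\geq a-b$.

If $\Sigma_p$ is nonsingular, the two excluded events intersect with positive probability. The union bound is then strict, and $a$ can be increased slightly. In this case the supremum is also attained, because the bracket tends to $-\infty$ as $\eps_1$ or $\eps_2$ tends to zero.
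\end{proof}

\subsection{Matching upper bound for strictly degraded channels}

This subsection proves the main result of the paper.

\begin{theorem}\label{thm:main}
For every strictly degraded cq wiretap channel with a finite input alphabet and finite-dimensional outputs, and every $\eps\in(0,1)$,
\begin{equation}
\lim_{n\to\infty}\frac{\ln\Mp(n,\eps)-nC}{\sqrt n}=\sup_{p:\,\Delta(p)=C}r(p,\eps).
\end{equation}
\end{theorem}

Fix $\cD$ and $\mu$ as in Definition~\ref{def:strict}. Write $\cD_n=\cD^{\otimes n}$, and note that $\cD_n(\sigma_B)=\sigma_E$ for the reference states of any type. Put $d=\lceil n^{1/4}\rceil$. The Weyl (generalized Pauli) operators form an orthogonal basis of unitaries that contains the identity. Let $\cW_B$ be the set of their tensor products on $B^n$ with at most $2d$ factors different from the identity, and define $\cW_E$ likewise. By counting and by \eqref{eq:ref},
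\begin{equation}
|\cW_B|=e^{O(d\ln n)}=e^{o(\sqrt n)},\qquad U^\dagger\sigma_BU\leq(n/\kappa)^{2d}\sigma_B\quad\text{for }U\in\cW_B, \label{eq:weyl}
\end{equation}
and the same holds for $E$.

We call a pair of projectors $P$ on $B^n$ and $\Pi$ on $E^n$ \textit{$\theta$-separated} for a given type if
\begin{equation}
\Pi\,W^\dagger\,\cD_n(U^\dagger P\sigma_BPU)\,W\,\Pi\leq\theta\sigma_E\qquad\text{for all }U\in\cW_B,\ W\in\cW_E. \label{eq:sep}
\end{equation}
The first lemma extracts such a pair from any code. One may think of $P$ as the event that Bob outputs a certain message, and of $\Pi$ as the event that this message is missing from Eve's list.

\begin{lemma}\label{lem:extract}
There are numbers $\zeta_n=e^{o(\sqrt n)}$, depending only on the channel, with the following property. Suppose that a code of length $n>1/(1-\eps)$ has $M$ messages and privacy error at most $\eps$. Then there are a word $x^n$ and projectors $P,\Pi$ that are $(\zeta_n/M)$-separated for its type, such that
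\begin{equation}
\|(P\otimes\Pi)\Psi\|\geq\sqrt{1-\eps-1/n}-2/\sqrt n. \label{eq:extract}
\end{equation}
\end{lemma}

\begin{proof}
For each type $\pi$ and message $m$, define
\[
P^{m,\pi}\equiv\{\mathcal P_{\sigma_B}(\Lambda^m)>1/(n\nu)\}.
\]
These projectors commute with $\sigma_B$ and satisfy $\sum_mP^{m,\pi}\leq n\nu I$. Together with the pinching inequality, this gives
\begin{equation}
\sum_mP^{m,\pi}\sigma_BP^{m,\pi}\leq n\nu\sigma_B,\qquad\big\|\sqrt{\Lambda^m}(I-P^{m,\pi})\big\|^2\leq\frac1n. \label{eq:P}
\end{equation}
Next define
\[
Z^{m,\pi}\equiv\mathcal P_{\sigma_E}\Big(\sum_{U\in\cW_B}\sum_{W\in\cW_E}W^\dagger\cD_n(U^\dagger P^{m,\pi}\sigma_BP^{m,\pi}U)W\Big).
\]
By \eqref{eq:weyl} and \eqref{eq:P},
\[
\sum_mZ^{m,\pi}\leq\Gamma\sigma_E,\qquad\Gamma\equiv n\nu|\cW_B||\cW_E|(n/\kappa)^{4d}=e^{o(\sqrt n)}.
\]
Put $\theta_0=n^2\nu\Gamma/M$ and $\Pi^{m,\pi}\equiv\{Z^{m,\pi}\leq\theta_0\sigma_E\}$. Because $Z^{m,\pi}$ commutes with $\sigma_E$, we have
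\[
\Pi^{m,\pi}Z^{m,\pi}\Pi^{m,\pi}\leq\theta_0\sigma_E,\qquad I-\Pi^{m,\pi}\leq\theta_0^{-1}\sigma_E^{-1/2}Z^{m,\pi}\sigma_E^{-1/2}.
\]
By the pinching inequality, the first relation shows that $P^{m,\pi}$ and $\Pi^{m,\pi}$ are $\nu\theta_0$-separated. We may thus take $\zeta_n=n^2\nu^2\Gamma$. The second relation gives $\sum_m(I-\Pi^{m,\pi})\leq M(n^2\nu)^{-1}I$.

Eve does not know the type, so we merge these tests. Let
\[
S^m\equiv\sum_\pi(I-\Pi^{m,\pi}),\qquad R^m\equiv\{S^m\leq1/n\}.
\]
There are at most $\nu$ types, and $I-R^m\leq nS^m$. Therefore
\begin{equation}
\frac1M\sum_m(I-R^m)\leq\frac1nI,\qquad\|R^m(I-\Pi^{m,\pi})\|^2\leq\|R^mS^mR^m\|\leq\frac1n. \label{eq:R}
\end{equation}
Use $R^m$ as the test in \eqref{eq:pospart} for the $m$th term of \eqref{eq:error2}. Whatever the state $\omega_E$, we find
\[
\eps\geq1-\frac1n-\frac1M\sum_m\Tr\{(\Lambda^m\otimes R^m)\rho_{BE}^m\}.
\]
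Each $\rho_{BE}^m$ is a mixture of outputs of words. Hence some message $m$ and some word $x^n$ satisfy $\|(\sqrt{\Lambda^m}\otimes R^m)\Psi\|^2\geq1-\eps-1/n$. Take $P=P^{m,\pi}$ and $\Pi=\Pi^{m,\pi}$, where $\pi$ is the type of $x^n$. The norm bounds in \eqref{eq:P} and \eqref{eq:R} give $\|(\sqrt{\Lambda^m}\otimes R^m)\Psi\|\leq\|(P\otimes\Pi)\Psi\|+2/\sqrt n$.
\end{proof}

The second lemma is the only place where strictness is used. It says that, on the same codeword, Bob cannot succeed at a low information density if Eve can miss the message at a high one.

\begin{lemma}\label{lem:dichotomy}
Let $x^n$ be words with convergent types, and let $P,\Pi$ be $\theta_n$-separated for the type of $x^n$. Suppose that $a,b\neq0$ satisfy
\begin{equation}
\limsup_n\frac{D_B-D_E+\ln\theta_n}{\sqrt n}+a-b<0. \label{eq:gap}
\end{equation}
Then
\begin{equation}
\big\|P\{L_B\leq a\}\Psi\big\|\cdot\big\|\Pi\{L_E>b\}\Psi\big\|\longrightarrow0.
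\end{equation}
\end{lemma}

\begin{proof}
Put $Y_B\equiv P\sqrt{\sigma_B}A_B$ and $Y_E\equiv\Pi J_E\sqrt{\rho_E}$. Both have $\|\cdot\|_2$-norm at most one. By Lemma~\ref{lem:clt}(iii), it suffices to prove that $\|Y_B\|_2\|Y_E\|_2\to0$.

\medskip
\textit{Step 1: the contraction associated with $\cD$.} Following Petz \cite{Pet86}, define
\[
\cV_x(Y)\equiv\cD^\ast\big(Y(\rho_E^x)^{-1/2}\big)\sqrt{\rho_B^x},
\]
with the inverse taken on the support. By Kadison--Schwarz, $X\sqrt{\rho_E^x}=0$ implies $\cD^\ast(X)\sqrt{\rho_B^x}=0$. Hence $\cV_x(X\sqrt{\rho_E^x})=\cD^\ast(X)\sqrt{\rho_B^x}$ for all $X$. In particular, $\cV_x$ maps $\sqrt{\rho_E^x}$ to $\sqrt{\rho_B^x}$. We also have
\[
\big\langle\sqrt{\rho_B^x},\cV_x(Y)\big\rangle=\Tr\{\rho_E^xY(\rho_E^x)^{-1/2}\}=\big\langle\sqrt{\rho_E^x},Y\big\rangle.
\]
So $\cV_x$ maps the orthogonal complement of $\sqrt{\rho_E^x}$ into that of $\sqrt{\rho_B^x}$, and by \eqref{eq:strict} its norm there is at most $\mu$. Let $\cV\equiv\bigotimes_i\cV_{x_i}$. By linearity, for every operator $X$ on $E^n$,
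\begin{equation}
\cV(X\sqrt{\rho_E})=\cD_n^\ast(X)\sqrt{\rho_B}. \label{eq:V}
\end{equation}

\textit{Step 2: near-orthogonality.} Let $U,U'\in\cW_B$ and $W\in\cW_E$, and put $X=W\Pi J_E$. Then
\begin{align}
\big|\big\langle Y_B,\,U\,\cV(WY_E)\,U'\big\rangle\big|^2
&=\big|\Tr\{A_B^\dagger\sqrt{\sigma_B}PU\cD_n^\ast(X)\sqrt{\rho_B}U'\}\big|^2\nonumber\\
&\leq\|A_B\|^2\,\Tr\{U^\dagger P\sigma_BPU\,\cD_n^\ast(X)\cD_n^\ast(X)^\dagger\}\nonumber\\
&\leq\|A_B\|^2\,\Tr\{X^\dagger\cD_n(U^\dagger P\sigma_BPU)X\}\nonumber\\
&\leq\|A_B\|^2\,\theta_n\Tr\{J_E^\dagger\sigma_EJ_E\}\leq\frac{\theta_n\gamma_B}{16\gamma_E}. \label{eq:orth}
\end{align}
The steps use, in order, \eqref{eq:V}, Cauchy--Schwarz with $\|\sqrt{\rho_B}U'A_B^\dagger\|_2\leq\|A_B\|$, Kadison--Schwarz for $X^\dagger$, the separation \eqref{eq:sep}, and Lemma~\ref{lem:split}. By \eqref{eq:gap}, there is $c_0>0$ such that \eqref{eq:orth} is at most $e^{-2c_0\sqrt n}$ for large $n$.

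\medskip
\textit{Step 3: making $\cV$ nearly rank one.} The space of operators on $B^n$ is an orthogonal sum of subspaces indexed by sets $S\subseteq\{1,\ldots,n\}$. In the subspace indexed by $S$, the $i$th tensor factor is orthogonal to $\sqrt{\rho_B^{x_i}}$ for $i\in S$ and proportional to it for $i\notin S$. Decompose the operators on $E^n$ in the same way. By Step~1, $\cV$ maps the subspace indexed by $S$ into its counterpart, with norm at most $\mu^{|S|}$.

Let $N$ be the sum over $i$ of the single-site projections onto the orthogonal complement of $\sqrt{\rho_B^{x_i}}$. It acts as $|S|$ on the subspace indexed by $S$. For large $n$, the polynomial $q$ of Lemma~\ref{lem:poly} therefore satisfies $\|q(N)\|\leq n^d$ and
\begin{equation}
\big\|q(N)\cV(Y)-\langle\sqrt{\rho_E},Y\rangle\sqrt{\rho_B}\big\|_2\leq2^{1-\sqrt{d\ln(1/\mu)}}\,\|Y\|_2\qquad\text{for all }Y. \label{eq:rankone}
\end{equation}
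The factor on the right decays faster than every power of $n$.

\medskip
\textit{Step 4: comparing the two estimates.} Fix $\delta>0$. By Lemma~\ref{lem:clt}(ii) and (iii), there are real polynomials $f,g$, independent of $n$, such that $F_B=f(L_B)$ and $F_E=g(L_E)$ satisfy, for large $n$,
\begin{equation}
\|F_B\sqrt{\rho_B}-\sqrt{\sigma_B}A_B\|_2\leq\delta,\qquad\|F_E\sqrt{\rho_E}-J_E\sqrt{\rho_E}\|_2\leq\delta. \label{eq:F}
\end{equation}
The operators $F_B$ and $F_E$ are Hermitian, and their norms grow at most polynomially in $n$. Consider
\[
\xi_n\equiv\big\langle F_BY_B,\ q(N)\cV(F_EY_E)\big\rangle.
\]

For large $n$, the degrees of $f$ and $g$ are at most $d$. The map $Y\mapsto F_B\,q(N)(Y)$ is then a sum of maps that each act on at most $2d$ sites. Hence it is a linear combination of the maps $Y\mapsto UYU'$ with $U,U'\in\cW_B$. These maps are unitary and mutually orthogonal for the trace inner product, so every coefficient has modulus at most $\|F_B\|n^d$. In the same way, $F_E$ is a combination of elements of $\cW_E$ with coefficients of modulus at most $\|F_E\|$. Applying Step~2 to each term and using \eqref{eq:weyl}, we get
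\[
|\xi_n|\leq|\cW_B|^2|\cW_E|\,\|F_B\|\,\|F_E\|\,n^de^{-c_0\sqrt n}\longrightarrow0.
\]

On the other hand, \eqref{eq:rankone} gives
\[
\xi_n=\big\langle Y_B,F_B\sqrt{\rho_B}\big\rangle\big\langle F_E\sqrt{\rho_E},Y_E\big\rangle+o(1).
\]
Since $P$ and $\Pi$ are projectors, $\langle Y_B,\sqrt{\sigma_B}A_B\rangle=\|Y_B\|_2^2$ and $\langle J_E\sqrt{\rho_E},Y_E\rangle=\|Y_E\|_2^2$. By \eqref{eq:F}, the two factors above are within $\delta$ of these numbers. It follows that $\limsup_n\|Y_B\|_2^2\|Y_E\|_2^2\leq2\delta+\delta^2$, and $\delta$ was arbitrary.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Theorem~\ref{thm:direct} gives the lower bound. For the upper bound, let $r_0$ be a real number such that, for infinitely many $n$, there is a code with privacy error at most $\eps$ and $\ln M\geq nC+r_0\sqrt n$. It suffices to find $p$ with $\Delta(p)=C$ and $r_0\leq r(p,\eps)$.

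Apply Lemma~\ref{lem:extract} to these codes. By compactness and a diagonal argument, pass to a subsequence along which the types $\pi_n$ of the resulting words converge to some $p$, and the limits
\[
e_B(a)\equiv\lim_n\|P\{L_B\leq a\}\Psi\|,\qquad e_E(b)\equiv\lim_n\|\Pi\{L_E>b\}\Psi\|
\]
exist for all nonzero rational $a,b$. In the rest of the proof, $a$ and $b$ range over such numbers.

With $\theta_n=\zeta_n/M$, equation \eqref{eq:mean} gives
\[
\frac{D_B-D_E+\ln\theta_n}{\sqrt n}\leq\sqrt n\,[\Delta(\pi_n)-C]-r_0+o(1).
\]
Lemma~\ref{lem:dichotomy} thus shows that $e_B(a)e_E(b)=0$ whenever $a-b<r_0$. If $\Delta(p)<C$, it shows this for all $a$ and $b$.

By \eqref{eq:extract} and Lemma~\ref{lem:clt}(i),
\[
e_B(a)\geq\sqrt{1-\eps}-\sqrt{\Pr\{G_B>a\}},\qquad e_E(b)\geq\sqrt{1-\eps}-\sqrt{\Pr\{G_E\leq b\}}.
\]
So $e_B(a)>0$ for large $a$, and $e_E(b)>0$ for large negative $b$. We conclude that $\Delta(p)=C$. We also conclude that
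\[
a^\ast\equiv\inf\{a:e_B(a)>0\},\qquad b^\ast\equiv\sup\{b:e_E(b)>0\}
\]
are finite and satisfy $a^\ast-b^\ast\geq r_0$.

Now take $a<a^\ast$ and $b>b^\ast$, so that $e_B(a)=e_E(b)=0$. Operators on $B^n$ commute with those on $E^n$, and the triangle inequality gives
\[
\|(P\otimes\Pi)\Psi\|\leq\|(\{L_B>a\}\otimes\{L_E\leq b\})\Psi\|+\|P\{L_B\leq a\}\Psi\|+\|\Pi\{L_E>b\}\Psi\|.
\]
In the limit, \eqref{eq:extract} and Lemma~\ref{lem:clt}(i) yield $1-\eps\leq\Pr\{G_B>a,\,G_E\leq b\}$. Letting $a\uparrow a^\ast$ and $b\downarrow b^\ast$, we obtain $\Pr\{G_B\geq a^\ast,\,G_E\leq b^\ast\}\geq1-\eps$. Therefore $r_0\leq a^\ast-b^\ast\leq r(p,\eps)$.
\end{proof}

\subsubsection{Example: Pure-state outputs}

Suppose that $\rho_{BE}^x=|\psi^x\rangle\langle\psi^x|\otimes|\varphi^x\rangle\langle\varphi^x|$. Then $\Delta(p)=H(\rho_B^p)-H(\rho_E^p)$, where $H$ is the von Neumann entropy. Also $V_{BE}=0$, and
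\begin{equation}
V_B=\Tr\{\rho_B^p\ln^2\rho_B^p\}-\sum_xp(x)\langle\psi^x|\ln\rho_B^p|\psi^x\rangle^2, \label{eq:purevar}
\end{equation}
with the analogous formula for $V_E$. Whenever $V_{BE}=0$ and $V_B,V_E>0$, the quadrant probability factorizes and
\begin{equation}
r(p,\eps)=\max_{(1-\eps_1)(1-\eps_2)=1-\eps}\Big[\sqrt{V_B}\,\Phi^{-1}(\eps_1)+\sqrt{V_E}\,\Phi^{-1}(\eps_2)\Big], \label{eq:indep}
\end{equation}
where $\eps_1,\eps_2\in(0,\eps)$. The following criterion makes Theorem~\ref{thm:main} applicable.

\begin{proposition}\label{prop:pure}
Suppose that an isometry $U$ satisfies $U|\psi^x\rangle=|\varphi^x\rangle_E\otimes|\chi^x\rangle_F$ for all $x$. If the vectors $\varphi^x$ are linearly independent and no two of the vectors $\chi^x$ are proportional, then the channel is strictly degraded.
\end{proposition}

\begin{proof}
Recall that $B$ is the span of the $\psi^x$, and take $\cD=\Tr_F\{U(\cdot)U^\dagger\}$. For $Y$ as in \eqref{eq:strict}, the vector $y=Y\varphi^x$ is orthogonal to $\varphi^x$. The two norms in \eqref{eq:strict} are $\|U^\dagger(y\otimes\chi^x)\|$ and $\|y\|$. They can be equal only if $y\otimes\chi^x=\sum_zc_z\,\varphi^z\otimes\chi^z$ for some numbers $c_z$. Project $F$ onto the orthogonal complement of $\chi^x$. Linear independence then forces $c_z=0$ for $z\neq x$. Thus $y$ is proportional to $\varphi^x$, and so $y=0$. Compactness of the unit sphere and finiteness of $\cX$ give $\mu<1$.
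\end{proof}

\subsubsection{Example: Coherent states on the pure-loss bosonic channel}

A pure-loss channel of transmissivity $\eta$ maps the coherent state $|\alpha\rangle$ to $|\sqrt\eta\,\alpha\rangle_B\otimes|\sqrt{1-\eta}\,\alpha\rangle_E$. Restricting $\alpha$ to a fixed finite constellation gives a pure-state cq wiretap channel with finite-dimensional outputs. For $1/2<\eta<1$, a beamsplitter maps
\[
|\sqrt\eta\,\alpha\rangle\longmapsto|\sqrt{1-\eta}\,\alpha\rangle_E\otimes|\sqrt{2\eta-1}\,\alpha\rangle_F.
\]
Finitely many distinct coherent states are linearly independent. By Proposition~\ref{prop:pure}, the expansion \eqref{eq:main} therefore holds for every finite constellation. Optimality here is among all stochastic encoders over that constellation and all collective measurements.

Consider binary phase-shift keying, the example studied in \cite{Wil17}, with constellation $\{\pm\alpha\}$ and $\bar n=|\alpha|^2>0$. For the uniform input, the larger eigenvalues of Bob's and Eve's average states are
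\[
\lambda_B=\tfrac12\big(1+e^{-2\eta\bar n}\big),\qquad\lambda_E=\tfrac12\big(1+e^{-2(1-\eta)\bar n}\big).
\]
The function $\Delta$ equals the conditional entropy $H(F|E)$ of the average state, so it is concave. It is also symmetric, and thus the uniform distribution maximizes it. This maximizer is unique, because $\Delta$ is real analytic in the interior of its domain and is not constant.

The parity operator exchanges the two signals and commutes with the average state. Hence \eqref{eq:purevar} reduces to $V_B=v(\lambda_B)$, and similarly $V_E=v(\lambda_E)$, where $v(\lambda)=\lambda(1-\lambda)\ln^2[\lambda/(1-\lambda)]$. With $h$ the binary entropy, we obtain
\begin{multline}
\ln\Mp(n,\eps)=n\,[h(\lambda_B)-h(\lambda_E)]\\
+\sqrt n\max_{(1-\eps_1)(1-\eps_2)=1-\eps}\Big[\sqrt{v(\lambda_B)}\,\Phi^{-1}(\eps_1)+\sqrt{v(\lambda_E)}\,\Phi^{-1}(\eps_2)\Big]+o(\sqrt n).
\end{multline}
The lower bound of \cite{Wil17} has the same bracket with the constraint $\eps_1+\sqrt{\eps_2}=\eps$, and those of \cite{CG23,Wil26a} have it with $\eps_1+\eps_2=\eps$. The optimal constraint is $\eps_1+\eps_2-\eps_1\eps_2=\eps$. By Proposition~\ref{prop:compare}, both earlier coefficients are strictly suboptimal for every $\eps\in(0,1)$.

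\subsubsection{Example: Correlated erasures}

Let the input be a bit, which is erased for Bob with probability $t\in(0,1/2)$ and for Eve with probability $1-t$. Lemma~\ref{lem:noise} shows that this channel is strictly degraded, however the two erasures are correlated. The uniform input is the unique maximizer of $\Delta$. We have $C=(1-2t)\ln2$ and $V_B=V_E=V\equiv t(1-t)\ln^22$.

If Eve receives the bit exactly when Bob does not, then $G_E=-G_B$, and the second-order coefficient is $2\sqrt V\,\Phi^{-1}(\eps)$. The same coefficient was found in \cite{Wil26b} for the qubit erasure channel under a fidelity criterion. If the erasures are independent, the coefficient is \eqref{eq:indep}, which is strictly smaller because $\eps_1,\eps_2<\eps$. The optimal second-order rate is therefore not determined by the two marginal channels, which are all that \eqref{eq:old} depends on.

\section{Conclusion}\label{sec:concl}

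We have strengthened the one-shot lower bound of \cite{Wil17} by counting leakage only where Bob's test accepts. For finite-dimensional memoryless cq wiretap channels, the resulting second-order rate is governed by the joint Gaussian law of the two information densities. For strictly degraded channels, we have shown that this rate is optimal at every privacy error in $(0,1)$.

Our converse does not cover degraded channels for which no degrading map satisfies \eqref{eq:strict}, and we do not know whether \eqref{eq:main} holds for all of them. The proof also uses compactness and gives no rate for the remainder, so the third-order term is open. A further question is whether the method extends to the pure-loss channel with an energy constraint in place of a fixed constellation.

\appendix

\section{Proofs of the covering and polynomial lemmas}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:cover}]
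Let $R=\{\frac1K\sum_k\tau^{x_k}>\bar\tau\}$, which is a symmetric function of $x_1,\ldots,x_K$. For $p(x)>0$, put $H_x=\EE[R\,|\,x_1=x]-\EE R$. Then $-I\leq H_x\leq I$ and $\sum_xp(x)H_x=0$. By symmetry, the quantity to be bounded equals $\sum_xp(x)\Tr\{H_x\tau^x\}$.

Write $\Omega=\sum_xp(x)H_x^2$. Independence gives $\EE(\sum_kH_{x_k})^2=K\Omega$. Conditioning on $x_k$ gives $\EE[(R-I/2)H_{x_k}]=\Omega$. Since $(R-I/2)^2=I/4$, it follows that
\[
0\leq\EE\Big(R-\frac I2-\sum_kH_{x_k}\Big)^2=\frac I4-K\Omega.
\]
For $t>0$, let $S_x=(H_x-t)_+$. Scalar inequalities on the spectrum of $H_x$ give $0\leq S_x\leq I$, $H_x\leq t+S_x$, and $S_x\leq H_x^2/(4t)$. Therefore
\[
\Tr\{H_x\tau^x\}\leq t+\Tr(\tau^x-\gamma\sigma)_++\frac\gamma{4t}\Tr\{H_x^2\sigma\}.
\]
The average of the last term is at most $\gamma/(16tK)$. Choosing $t=\frac14\sqrt{\gamma/K}$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:poly}]
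Put $c=\ln(1/\mu)\leq d$. With $T_d$ the Chebyshev polynomial of degree $d$, define
\[
q(k)=\frac{T_d\big(1-c(k-1)/(2d)\big)}{T_d\big(1+c/(2d)\big)}.
\]
Then $q(0)=1$. For $y\geq1$ we have $T_d(y)\geq1$ and
\[
\tfrac12\big(y+\sqrt{y^2-1}\big)^d\leq T_d(y)\leq(2y)^d.
\]
The denominator is thus at least one. It is also at least $\frac12(1+\sqrt{c/d})^d\geq2^{\sqrt{cd}-1}$, because $1+z\geq2^z$ on $[0,1]$.

For $k\geq1$, the argument in the numerator is at most one. If it lies in $[-1,1]$, the numerator has modulus at most one. Otherwise the argument has modulus at most $ck/(2d)$, and the numerator has modulus at most $(ck/d)^d$. In both cases that modulus is at most $\min\{k^d,e^{ck}\}$, which gives both claims.
\end{proof}

\end{document}
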